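# Subspace Observers for Galerkin Navier–Stokes Models Can Require Full Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subspace observer corrects its estimate only along the first $k$ columns of a continuous QR decomposition. Its convergence theory requires $k\ge j^\star$, where $j^\star$ is the index of the last non-negative upper Bohl exponent. This work shows that $j^\star$ can equal the system order in a standard fluid model. The two-dimensional periodic Navier–Stokes equations are truncated to a square of Fourier modes with a sufficiently large odd cutoff. For each such cutoff, a slowly varying input is constructed, with an analytic norm bounded independently of the cutoff, for which no column can be dropped. This holds along every solution and for every initial frame. Every subspace observer of reduced order then fails to be uniformly stable, even if the whole state is measured. In contrast, the number of unstable directions is bounded independently of the cutoff, and a constant gain of bounded rank yields a uniformly exponentially convergent observer.

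## 1. Introduction

State estimation for fluid models involves systems
$$\dot z=f(z,u),\qquad y=C(t)z,\qquad z(t)\in\mathbb R^n,$$
whose order $n$ is dictated by the spatial resolution. Since viscosity damps the small scales, the number of unstable directions stays bounded when the resolution is refined. This motivates observers
$$\dot{\hat z}=f(\hat z,u)+L(t)\,[y-C(t)\hat z]\tag{1}$$
whose gain acts only on a $k$-dimensional subspace transported by the linearized dynamics.

Tranninger, Seeber, Steinberger, Horn and Pötzsche [1] prove uniform exponential convergence of such observers, locally in the nonlinear case. Besides observability and regularity conditions, they assume $k\ge j^\star$, where $j^\star$ is determined by the Bohl exponents of a QR decomposition. The method therefore saves work only if $j^\star<n$. The question treated here is whether strong dissipation guarantees any such saving. For the Galerkin Navier–Stokes equations with bounded time-dependent inputs, it does not.

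### 1.1 Related Work and Contribution

Assimilation in the unstable subspace is due to Trevisan and collaborators, see [2]. Frank and Zhuk [3] give a continuous-time design based on Lyapunov exponents. Uniform convergence is treated in [4] under an exponential dichotomy and in [1] without one. It is noted in [1, Section 4] that the Bohl exponents need not be ordered, so that the detectability condition given there is not necessary. In the Lorenz'96 simulations of [1], however, the approximated $j^\star$ is close to the number of unstable Lyapunov exponents.

Related obstructions are known for inertial manifolds. There are counterexamples for abstract parabolic equations [5] and for one-dimensional reaction–diffusion–advection systems [6]. In these works, the nonlinearity is designed for the purpose. Bedrossian and Punshon-Smith [7] verify a Lie bracket condition for the projectivized linearization of Galerkin Navier–Stokes models. Such a condition does not by itself give controllability with amplitudes bounded independently of the cutoff.

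The closest construction is that of Rowan [8], who drives a passive scalar to arbitrarily high frequencies. His velocity is merely bounded in dimension two, and uniformly smooth in dimension four. The strategy of alternating moves to higher frequencies with arbitrarily cheap moves to lower ones appears in his work and is also used below. Further borrowed tools are the study of linear systems by control on projective space [9], the continued fractions of Meshalkin and Sinai [10], and complex deformation of differential operators [11].

The contribution is Theorem 3.2. It gives $j^\star=n$, the largest possible value, for the unmodified Galerkin model with a large odd cutoff and a suitable bounded input. The proof shows that the direction of a solution of the adjoint system can be steered from an unstable eigenvector to any prescribed direction. Only slow changes of bounded shear flows and arbitrarily small corrections are needed. A transported subspace can thus be made to miss the unstable direction, and it has to gain one dimension each time this happens.

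Sections 2 and 3 contain the setting and the results. Section 4 analyzes two shear flows, Section 5 solves the steering problem, and Section 6 proves the lower bound.

*Notation:* $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$ and $e_\xi(x)=e^{\mathrm i\xi\cdot x}$. Fourier coefficients are written $v_\xi$, and $\|v\|^2=\sum|v_\xi|^2$. Transposes refer to this norm. The analytic norm is $\|v\|_*=\sum e^{|\xi|}|v_\xi|$, and the energy norm is given by $\|v\|_E^2=\sum|\xi|^{-2}|v_\xi|^2$.

## 2. Preliminaries

### 2.1 Subspace Observers

Let $A(t)$ be bounded and continuous, with transition matrix $\Phi(t,s)$. An orthogonal initial frame $Q(t_0)$ determines the QR decomposition $\Phi(t,t_0)Q(t_0)=Q(t)R(t)$. With $q_i$ the columns of $Q$ and $b_{ii}=q_i^TAq_i$, the upper Bohl exponents are
$$\beta_i=\limsup_{s\to\infty,\ t-s\to\infty}\frac1{t-s}\int_s^tb_{ii}(\tau)\,d\tau .$$
As in [1], $j^\star$ is the smallest integer $j\ge0$ with $\beta_i<0$ for all $i>j$.

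A *subspace observer of order $k$* has a gain $L=\bar QL_1$, where $\bar Q=[q_1\,\cdots\,q_k]$. In the extended subspace observer of [1], $A$ is the Jacobian along $\hat z$, and $L_1$ comes from a $k\times k$ Riccati equation. Triangularity of $R$ gives
$$q_n(t)^T\Phi(t,s)=\exp\Big(\int_s^tb_{nn}\Big)\,q_n(s)^T.\tag{2}$$

### 2.2 The Galerkin Model

Let $\Lambda=\{\xi\in\mathbb Z^2\setminus\{0\}:|\xi|_\infty\le N\}$. The state space $\mathcal X$ consists of the real trigonometric polynomials on $(\mathbb R/2\pi\mathbb Z)^2$ with frequencies in $\Lambda$, so $n=4N(N+1)$. With unit viscosity, the vorticity satisfies
$$\dot z=f(z,u)=\Delta z-\Pi\big(\nabla^\perp\Delta^{-1}z\cdot\nabla z\big)+u,\tag{3}$$
where $\Pi$ is the orthogonal projection onto $\mathcal X$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The nonlinear term is orthogonal to $z$, so
$$\|z(t)\|\le e^{-(t-s)}\|z(s)\|+\int_s^te^{-(t-\tau)}\|u(\tau)\|\,d\tau.\tag{4}$$

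The Jacobian is $A(z)=\Delta+B(z)$, where $B$ is linear in $z$ and
$$B(e_m)e_\eta=c(m,\eta)\,e_{\eta+m},\qquad c(m,\eta)=(\eta\wedge m)\big(|m|^{-2}-|\eta|^{-2}\big).$$
Terms with a frequency outside $\Lambda$ are always omitted. Hence
$$\big(B(h)^Tv\big)_\eta=\sum_m\overline{h_m}\,c(m,\eta)\,v_{\eta+m}.\tag{5}$$

A *shear* is a state $z=2\alpha\cos(\mu\cdot x)$. It couples only frequencies on a common *chain* $\xi^j=\xi^0+j\mu$. Writing $v_j=v_{\xi^j}$, one has
$$\big(A(z)^Tv\big)_j=-|\xi^j|^2v_j+\alpha c_j(v_{j+1}-v_{j-1}),\qquad c_j=(\xi^0\wedge\mu)\big(|\mu|^{-2}-|\xi^j|^{-2}\big).\tag{6}$$

The following subspaces are used throughout:

- $\mathcal V_\xi$ is the span of $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$;
- $\mathcal X_{<\rho}$ is the sum of the $\mathcal V_\xi$ with $|\xi|^2<\rho$;
- $\mathcal Z_r$ is the sum of the $\mathcal V_{(0,j)}$ with $1\le j\le r$;
- $\mathcal L_\ell$ is the sum of the $\mathcal V_\xi$ with $\xi_1\in\ell\mathbb Z$. It is invariant under $A(z)^T$ for $z\in\mathcal L_\ell$.

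## 3. The Order of Subspace Observers

By the usual measures, the complexity of estimating the state of (3) does not depend on $N$. The following facts are standard, see [12, 13].

**Proposition 3.1** (few unstable directions). *For every $M>0$ there are $g$ and $p$, independent of $N$, such that the following holds whenever $\|z(0)\|\le M$ and $\sup_t\|u(t)\|\le M$.*

*(i) Let $C$ be the projection onto $\mathcal X_{<2g}$ and let $L=gC^T$. Then every error $e=z-\hat z$ of (1) satisfies $\|e(t)\|_E\le e^{-(t-s)}\|e(s)\|_E$ for $t\ge s$.*

*(ii) For $t\ge s$, the transition matrix of $A(z(t))$ has fewer than $p$ singular values above $e^{-(t-s)}$ in the energy norm.*

*Proof.* Let $\mathsf v,\mathsf w$ be the velocities belonging to $z,e$. The nonlinear contribution to $\frac12\frac{d}{dt}\|e\|_E^2$ is the mean of $-(\mathsf w\cdot\nabla\mathsf v)\cdot\mathsf w$. By (4) and Ladyzhenskaya's inequality, it is at most $c_LM\|e\|_E\|e\|$ with an absolute constant $c_L$. For $g=1+c_L^2M^2/2$, this gives
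$$\tfrac12\tfrac{d}{dt}\|e\|_E^2\le-\tfrac12\|e\|^2+(g-1)\|e\|_E^2-g\|Ce\|_E^2\le-\|e\|_E^2 .$$
The same estimate bounds the symmetric part of $A(z)$ in the energy product by $\frac12\Delta+g-1$. Thus $p$-volumes contract at rate at least $p$ once the first $p$ eigenvalues of $-\Delta$ have mean at least $2g$. This proves (ii). ∎

The index $j^\star$ behaves differently.

**Theorem 3.2** (full order). *There are absolute constants $M$ and $N_0$ with the following property. For every odd $N\ge N_0$ and every $\epsilon>0$, there is a smooth input with*
$$\|u(t)\|_*\le M,\qquad\|\dot u(t)\|_*\le\epsilon\qquad(t\ge0)$$
*such that, along every solution of (3), for every $t_0\ge0$ and every initial frame $Q(t_0)$,*
$$\beta_n\ge1,\qquad\text{and hence}\qquad j^\star=n.$$
*The same conclusion holds for a residual set of the continuous inputs with $\sup_t\|u(t)\|_*\le M$, in the topology of locally uniform convergence.*

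The proof occupies Sections 4–6.

**Corollary 3.3** (failure of reduced observers). *Let $u$ be as in Theorem 3.2, let $z$ be a solution, and let $k<n$.*

*(i) For every initial frame and all continuous $C$ and $L_1$, the system $\dot e=[A(z(t))-\bar QL_1C]e$ is not uniformly stable.*

*(ii) Consider a run of the extended subspace observer of order $k$ with $\hat z=z$. There are no $K,\delta>0$ such that every error $\|e(s)\|\le\delta$, inserted into this run at any time $s$, satisfies $\|e(t)\|\le K\|e(s)\|$ for all $t\ge s$.*

*Proof.* Complete $\bar Q(t_0)$ to an orthogonal matrix. Since $q_n^T\bar Q=0$, equation (2) gives $\frac d{dt}(q_n^Te)=b_{nn}\,q_n^Te$. Now $\beta_n\ge1$ implies (i).

In (ii), the innovation vanishes along the run, so variations of the gain do not contribute to first order. The derivative of $e(t)$ with respect to $e(s)$ is therefore a transition matrix as in (i). The stated estimate would bound it by $K$. ∎

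**Remark 3.4.** These results limit the scope of the theorems in [1] but do not contradict them, since $k\ge j^\star$ is assumed there. Aperiodicity is essential. Along a periodic solution as in Proposition 3.1, Floquet theory provides a frame with $j^\star<p$.

## 4. Two Shear Flows

### 4.1 A Shear That Accelerates Decay

Fix $a=10^5$ and $z_a=2a\cos x_2$. On the coefficients $\varphi_j$ of the frequencies $(\ell,j)$, $|j|\le N$, the matrix $A(z_a)$ acts as $-\ell^2-H$, where
$$(H\varphi)_j=j^2\varphi_j-V(\kappa_{j-1}\varphi_{j-1}-\kappa_{j+1}\varphi_{j+1}),\qquad V=a\ell,\quad\kappa_j=1-\frac1{\ell^2+j^2}.\tag{7}$$
Without the shear, about $2\sqrt{7\ell}$ eigenvalues of $H$ lie below $7\ell$. The shear removes most of them, uniformly in the cutoff.

**Lemma 4.1** (eigenvalue count). *There is an absolute constant $\ell_1\ge10a$ such that the following holds for $\ell_1\le\ell\le N$. Let $J=\lfloor\sqrt\ell\rfloor$, and let $S\subset\mathbb C^{2N+1}$ be the spectral subspace of $H$ for the eigenvalues with real part at most $6\ell+9$. Then $\dim S<J$, and no nonzero element of $S$ vanishes for all $|j|\le J$.*

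The proof is deferred to Appendix A.

### 4.2 An Unstable Shear

Fix an odd $\ell_0\ge\ell_1+3$ and put $z_b=20\ell_0^2\cos(2\ell_0x_2)$. The next lemma is the argument of [10] for a truncated chain.

**Lemma 4.2** (instability). *For $N\ge4\ell_0$, the matrix $A(z_b)^T$ has a real eigenvalue $\sigma>1$. A corresponding eigenvector $\psi\in\mathcal X$ has frequencies only in $\pm(\ell_0,2\ell_0\mathbb Z)$, and $\psi_{(\ell_0,0)}\ne0$.*

*Proof.* With $\sigma=s\ell_0^2$, equation (6) gives
$$\alpha_j\psi_j=\psi_{j+1}-\psi_{j-1},\qquad\alpha_j=\frac{(s+1+4j^2)(4j^2+1)}{5(4j^2-3)},\qquad|j|\le\frac N{2\ell_0}.$$
Set $\psi_0=1$ and $\psi_{-j}=(-1)^j\psi_j$. The equations with $j\neq0$ are solved by a finite continued fraction with positive entries,
$$-\psi_1=\varrho(s)=1/(\alpha_1+1/(\alpha_2+\cdots)).$$
The remaining equation is $\varrho(s)=(s+1)/15$. At $s=1$, one has $\alpha_1=6$ and $\alpha_2>1$, so $\varrho(1)>1/7>2/15$ would suffice for a root with this right-hand side. More precisely, the equation for $j=0$ reads $\alpha_0=2\psi_1$, so the exact condition is $2\varrho(s)=(s+1)/15$. Its left-hand side is the larger one at $s=1$ and tends to zero as $s\to\infty$. Hence it has a root $s>1$. ∎

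## 5. Steering the Adjoint System

### 5.1 Admissible Paths

Let $\mathcal K$ be the set of states with frequencies $|\xi|_\infty\le2\ell_0$ and norm at most $20\ell_0^2$. It is convex, independent of $N$, and contains all shears used below.

Fix $\epsilon_1>0$. A *path* is a smooth curve $z:[0,T]\to\mathcal X$ which is constant near both ends and satisfies
$$\operatorname{dist}(z(t),\mathcal K)\le\epsilon_1,\qquad\|\dot z(t)\|\le\epsilon_1,\qquad\|\ddot z(t)\|\le\epsilon_1 .$$
A *loop* is a path from $0$ to $0$. The transition matrix of $A(z(t))$ over a whole path is denoted by $\Phi$.

Let $\mathcal C(z_0)$ consist of the nonzero multiples of $\Phi^T\psi$ over all paths from $z_0$ to $z_b$, and let $\mathcal R(z_0)$ be its closure. Write $\mathcal R=\mathcal R(0)$, and let $\mathcal O$ be the interior of $\mathcal C(0)$. By concatenation, every path from $z_0$ to $z_1$ satisfies $\Phi^T\mathcal R(z_1)\subset\mathcal R(z_0)$, and every loop satisfies $\Phi^T\mathcal O\subset\mathcal O$.

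**Theorem 5.1** (steering). *There is an $N_0$, independent of $\epsilon_1$, such that $\mathcal C(0)=\mathcal X\setminus\{0\}$ for all odd $N\ge N_0$.*

Slow changes are handled by analyticity. For a shear $z_0\in\mathcal K$ and a smooth profile $\chi:[0,1]\to[0,1]$ that is constant near the ends, $\chi(t/\tau)z_0$ is a path for all large $\tau$. It is called a *ramp* if $\chi$ joins $0$ and $1$, and a *pulse* if $\chi\not\equiv0$ vanishes at both ends. The matrices $\Phi^{\pm1}$ are entire in $\tau$ and equal $I$ at $\tau=0$. This has two consequences.

**(S1)** Finitely many polynomial expressions in $\Phi^{\pm1}$ that do not vanish identically in $\tau$ are simultaneously nonzero for some admissible $\tau$.

**(S2)** On a chain (6), suppose that $v_i$ is the unique nonzero coefficient of $v$ nearest to site $j$. Suppose also that the couplings $c$ are nonzero at all sites from $j$ to $i$, except possibly at $i$. Then, for a pulse, $(\Phi^{-T}v)_j$ does not vanish identically in $\tau$. Indeed, its Taylor coefficient of order $|i-j|$ is a nonzero multiple of $v_i(\int\chi)^{|i-j|}$.

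### 5.2 Small Perturbations

For a small loop $\zeta\in C_c^\infty((0,1),\mathcal X)$, put $T(\zeta)=\Phi^Te^{-\Delta}$. Then $T(0)=I$ and
$$DT(0)\zeta=\int_0^1e^{t\Delta}B(\zeta(t))^Te^{-t\Delta}\,dt .$$
Restrict the values of $\zeta$ to a subspace $\mathcal L$ and fix $v$. The range of $\zeta\mapsto(DT(0)\zeta)v$ is finite-dimensional, hence closed. It therefore contains the vectors
$$e^{t\Delta}B(h)^Te^{-t\Delta}v,\qquad h\in\mathcal L,\quad0\le t\le1.\tag{8}$$
Below, $\zeta$ varies in a finite-dimensional space that realizes this range. The vector $v$ is called *regular* if the vectors (8) with $\mathcal L=\mathcal X$ span $\mathcal X$.

**Lemma 5.2** (descent and interior points).

*(i) If $v\in\mathcal O$ and $\Delta v=-\rho v$, then $v+\mathcal X_{<\rho}\subset\mathcal O$ and $\mathbb Rv+\mathcal X_{<\rho}\subset\mathcal R$.*

*(ii) If $v$ is regular and $e^{-\Delta}v\in\mathcal R$, then $v\in\mathcal O$.*

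*(iii) Let $z_0\in\mathcal K$, and let $\mathcal S,\mathcal F$ be invariant under $A_0=A(z_0)^T$, with all eigenvalues on $\mathcal S$ strictly to the right of those on $\mathcal F$. Let $P$ project $\mathcal S\oplus\mathcal F$ onto $\mathcal S$ along $\mathcal F$. Suppose a $C^1$ map $F$, defined near $0$ with values in $\mathcal R(z_0)\cap(\mathcal S\oplus\mathcal F)$, satisfies $PF(0)=0$, and $P\,DF(0)$ is onto. Then $\mathcal S\subset\mathcal R(z_0)$.*

*Proof.* (i) For $w\in\mathcal X_{<\rho}$ and large $t$, the vector $v+e^{-t(\Delta+\rho)}w$ lies in $\mathcal O$. Apply $e^{t(\Delta+\rho)}$. The second claim follows by scaling and closure.

(ii) By the implicit function theorem, $T(\zeta)v'=v''$ has a small solution $\zeta$ for all $v',v''$ near $v$. Choose $v'$ with $e^{-\Delta}v'\in\mathcal C(0)$.

(iii) Let $\theta$ separate the real parts of the two spectra, and let $w\in\mathcal S$. Since $e^{t(\theta-A_0)}w\to0$, there are $p_t\to0$ with $PF(p_t)=e^{t(\theta-A_0)}w$. The vectors $e^{t(A_0-\theta)}F(p_t)$ lie in $\mathcal R(z_0)$ and converge to $w$. ∎

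### 5.3 Frequencies Below the Cutoff

**Proposition 5.3** (inscribed disc). *If $N\ge4\ell_0$ is odd, then $\mathcal X_{<N^2}\subset\mathcal R$.*

*Proof.* First consider a single interaction. Let $|\xi|^2$ be odd and $0\neq v\in\mathcal V_\xi$. Suppose that $|\eta|<|\xi|$, $\eta\wedge\xi\ne0$ and $m=\xi-\eta\in\Lambda$. Then $|m|^2-|\eta|^2$ is odd, so $c(m,\eta)\ne0$. For $h\in\mathcal V_m$, the frequencies of $B(h)^Tv$ are $\pm\eta$ and $\pm(2\xi-\eta)$, and $|2\xi-\eta|>|\xi|$. By (5),
$$\text{the projection of }\{B(h)^Tv:h\in\mathcal V_m\}\text{ onto }\mathcal X_{<|\xi|^2}\text{ is }\mathcal V_\eta.\tag{9}$$

*Step 1: $\mathcal Z_{\ell_0-1}\subset\mathcal R$.* By (S1), there is a ramp from $0$ to $z_b$ for which $\Phi^T\psi$ has a nonzero coefficient at $\xi=(\ell_0,0)$. Applying $e^{t(\Delta+\ell_0^2)}$ and letting $t\to\infty$ gives a nonzero $v\in\mathcal R\cap\mathcal V_\xi$.

Use Lemma 5.2(iii) in $\mathcal L_{\ell_0}$ with $z_0=0$, $\mathcal S=\mathcal Z_{\ell_0-1}$ and $F(\zeta)=T(\zeta)v$, where $\zeta$ has values in $\mathcal L_{\ell_0}$. Surjectivity follows from (9).

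*Step 2: if $r\le N$ is odd and $\mathcal Z_r\subset\mathcal R$, then $\mathcal X_{<r^2}\subset\mathcal R$.* Use Lemma 5.2(iii) with $z_0=0$, $\mathcal S=\mathcal X_{<r^2}$ and
$$F(w,\zeta)=T(\zeta)(\cos rx_2+w),\qquad w\in\mathcal Z_{r-1}.$$
The variable $w$ supplies the frequencies with $\eta_1=0$. For the others, one may take $\eta_2\ge0$. Then $(0,r)-\eta\in\Lambda$, and (9) applies.

*Step 3: if $\ell_1<r\le N-2$ and $\mathcal X_{<r^2}\subset\mathcal R$, then $\mathcal Z_{r+2}\subset\mathcal R$.* Put $\ell=r-1$. Let $\mathcal S$ be the spectral subspace of $A(z_a)^T$ in $\mathcal L_\ell$ for real parts at least $-(\ell+3)^2$, with spectral projection $P$.

On the column $\xi_1=0$, this matrix equals $\Delta$. On the columns $|\xi_1|=p\ell$ with $p\ge2$, its eigenvalues have real part at most $-(p\ell)^2+2ap\ell<-(\ell+3)^2$. Thus $\mathcal S=\mathcal Z_{\ell+3}\oplus\mathcal S_\ell$, where $\mathcal S_\ell$ belongs to the columns $\xi_1=\pm\ell$. Identify these columns with $\mathbb C^{2N+1}$ through the coefficients at $(\ell,j)$. There, $\ker P=S^\perp$ and $\dim_{\mathbb C}\mathcal S_\ell=\dim S<J$, with $S$ and $J$ from Lemma 4.1.

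Let $\mathcal W$ be the sum of the $\mathcal V_{(\ell,j)}$ with $|j|\le J$, so that $\mathcal W\subset\mathcal X_{<r^2}$. Lemma 4.1 gives $S\cap\mathcal W^\perp=0$, that is, $P\mathcal W=\mathcal S_\ell$. By (S1), there is a ramp from $z_a$ to $0$ whose matrix $\Psi=\Phi^T$ satisfies $P\Psi\mathcal W=\mathcal S_\ell$. Counting dimensions gives a nonzero $v\in\mathcal W$, supported on $0\le j\le J$, with $P\Psi v=0$. Define
$$F(w,\zeta)=\Psi\,T(\zeta)(v+w)\in\mathcal R(z_a),\qquad w\in\mathcal W\oplus\mathcal Z_\ell,$$
where $\zeta$ has values in $\mathcal L_\ell$. The derivative of $PF$ in $w$ covers $\mathcal S_\ell\oplus\mathcal Z_\ell$.

It remains to cover the frequencies $(0,i)$ with $\ell<i\le\ell+3$. Let $j_0$ be the largest index with $v_{(\ell,j_0)}\ne0$, and take $h\in\mathcal V_m$ with $m=(\ell,j_0-i)\in\Lambda$. By (5), the coefficients of $B(h)^Tv$ at $(0,i')$ vanish for $i'>i$, and the one at $(0,i)$ equals
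$$\overline{h_m}\,c(m,(0,i))\,v_{(\ell,j_0)}.$$
Here $c\neq0$, because $|m|^2\ge\ell^2+(\ell-J)^2>i^2$. Since $\Psi$ is diagonal on the column $\xi_1=0$, this triangular structure shows that $P\,DF(0)$ is onto.

Lemma 5.2(iii) gives $\mathcal Z_{\ell+3}\subset\mathcal R(z_a)$. The transposed transition matrix of a ramp from $0$ to $z_a$ maps $\mathcal Z_{\ell+3}$ onto itself, which completes Step 3.

Starting from $r=\ell_0-2$ and alternating Steps 2 and 3 leads to $r=N$. ∎

### 5.4 Frequencies at the Cutoff

From now on, $N$ is odd and sufficiently large. The remaining frequencies are reached along chains $\xi^j=\xi^0+j\mu$, $|j|\le q$, of two types:

| type | range of $\ell$ | $\mu$ | $\xi^0$ | $q$ | $\xi^q$ |
|---|---|---|---|---|---|
| diagonal | odd, $1\le\ell\le N/3$ | $(1,1)$ | $\frac{N-\ell}2(1,-1)$ | $\frac{N+\ell}2$ | $(N,\ell)$ |
| vertical | $N/4\le\ell\le N$ | $(0,1)$ | $(\ell,0)$ | $N$ | $(\ell,N)$ |

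In both cases, $\xi^0\perp\mu$ and $c_j=c_{-j}\ge N/5$. Let
$$\mathcal Y=\Big\{\sum_{|j|\le q}2v_j\cos(\xi^j\cdot x):\ v_j\in\mathbb R,\ v_{-j}=(-1)^{j+1}v_j\Big\}.$$
By (6), this space is invariant under $A(2\alpha\cos\mu\cdot x)^T$. The restriction $A_\alpha$ is tridiagonal in the coordinates $v_1,\dots,v_q$, with $v_0=v_{q+1}=0$.

**Lemma 5.4** (rotation at the cutoff). *For each of these chains, there is an $\alpha\in(0,15]$ such that no eigenvalue of $A_\alpha$ with minimal real part is real.*

*Proof.* Put $\delta=|\xi^q|^2-|\xi^{q-1}|^2\le3N$ and $g=\alpha c_q/\delta$, so that $g\le1$ implies $\alpha\le15$. In the coordinates $x_p=v_{q-p}$, the matrix $\Xi=(A_\alpha+|\xi^q|^2)/\delta$ is
$$(\Xi x)_p=d_px_p+gb_p(x_{p-1}-x_{p+1}),\qquad d_p=\frac{p(2q-p)}{2q-1},\quad b_p=\frac{c_{q-p}}{c_q}\in(0,1].$$
For fixed $p$, one has $d_p\to p$ and $b_p\to1$ as $N\to\infty$, uniformly over the chains.

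Let $\nu(g)$ be the minimal real part of the spectrum of $\Xi$. It is continuous in $g$. It is non-negative, because the off-diagonal part is skew with the weights $1/b_p$. That part has norm at most $2g$, so the Bauer–Fike theorem and continuity of the eigenvalues give $\nu(1/5)\le2/5$.

Choose the first $g\in[1/5,1]$ with $\nu(g)=1$, or $g=1$ if there is none. Then $\nu=\nu(g)\in[0,1]$, and $\nu=1$ or $g=1$. Elimination from the last row gives $\det(\Xi-\nu)=\prod_p R_p$, where
$$R_{q-1}=d_{q-1}-\nu,\qquad R_p=d_p-\nu+g^2b_pb_{p+1}/R_{p+1}.$$
All $R_p$ with $p\ge1$ are positive. For large $N$, one finds successively
$$R_4\ge2,\qquad R_3\le3.5,\qquad R_2\ge1.01,\qquad R_1\le1-\nu+g^2/1.01.$$
In both cases $\nu=1$ and $g=1$, it follows that $\nu R_1\le0.991\,g^2<g^2b_0b_1$. Hence $R_0>0$, and $\nu$ is not an eigenvalue. ∎

**Lemma 5.5** (regular vectors). *Every $v\in\mathcal Y$ with $v_1\cdots v_q\ne0$ is regular.*

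*Proof.* Let $\omega\in\mathcal X$ be orthogonal to all vectors (8). Separating the modes of $h$ and the exponentials in $t$ gives
$$\sum_{\xi\cdot m=s}c(m,\xi-m)\,v_\xi\,\overline{\omega_{\xi-m}}=0\qquad(m\in\Lambda,\ s\in\mathbb Z).\tag{10}$$
Since $\omega$ is real, it suffices to prove $\omega_\eta=0$ for $\eta\wedge\mu\ge0$. Put $m^j=\xi^j-\eta$, and let $I$ be the interval of indices $|j|\le q$ with $|m^j|_\infty\le N$.

Suppose first that $I$ has at least $\lfloor N/10\rfloor$ elements. Discard the at most five indices with $j=0$, $\eta\wedge\xi^j=0$, $|m^j|=|\eta|$ or $\mu\cdot m^j=0$. For any other $j\in I$, consider (10) with $m=m^j$ and $s=\xi^j\cdot m^j$. Besides $\xi^j$, only a point $-\xi^0+i\mu$ can contribute, and only if
$$(i-j)\,\mu\cdot m^j=D:=2\xi^0\cdot(\xi^0-\eta).$$

- If $D\ne0$, then $D=O(N^2)$ has $o(N)$ divisors. The integers $\mu\cdot m^j$ are distinct, so one of them does not divide $D$. For this $j$, equation (10) gives $\omega_\eta=0$.
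- If $D=0$, then $\eta$ lies on the chain and $i=j$. With $\eta^*=\eta-2\xi^0$, one has $c(m^j,\eta^*)=-c(m^j,\eta)$. Equation (10) becomes $\omega_\eta=(-1)^{j+1}\omega_{\eta^*}$. Two indices of different parity give $\omega_\eta=0$.

For vertical chains, $I$ always has more than $N$ elements. For diagonal chains, write $\eta=(s+d,s-d)$ with $d\ge0$ and $|s|+d\le N$. Then
$$|m^j|_\infty=|j-s|+|N-q-d|,\qquad N/2\le q\le2N/3 .$$
If $d\ge N-q$, the real interval defining $I$ has length at least $N/3$. Otherwise its length is at least $N-\max(0,|s|-d)$. Thus $\omega$ can be supported only where $\pm\eta\in(0.9N,N]^2$.

For $\eta\in(0.9N,N]^2$, take $j=q$. Then $m^q\in\Lambda$, $\eta\wedge\xi^q<0$, $|m^q|<|\eta|$ and $\mu\cdot m^q<0$. A second term in (10) would involve $\omega_{\eta'}$ with
$$\eta'\wedge\mu=\eta\wedge\mu-2(N-\ell)<-N,$$
and this coefficient is already known to vanish. Hence $\omega_\eta=0$. ∎

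**Proposition 5.6** (end of a chain). *Suppose that $\{v\in\mathcal Y:v_q=0\}\subset\mathcal R$. Then every nonzero $v\in\mathcal Y$ with $v_1=\dots=v_{q-1}=0$ belongs to $\mathcal O$.*

*Proof.* Consider the loop that ramps up to the shear of Lemma 5.4, stays there for a time $T$, and ramps down. On $\mathcal Y$, it has $\Phi^T=\Psi_1e^{TA_\alpha}\Psi_2$. By hypothesis, a vector $w\in\mathcal Y$ lies in $\mathcal R$ if the real function
$$\lambda(T)=\big(\Psi_2^{-1}e^{-TA_\alpha}\Psi_1^{-1}w\big)_q$$
has a zero $T\ge0$.

Let $\mathcal P$ be the real spectral subspace of $A_\alpha$ for the minimal real part. No eigenvector of this tridiagonal matrix has last coordinate zero. By (S1), the ramps can therefore be chosen so that $(\Psi_2^{-1}\,\cdot\,)_q$ does not vanish identically on $\mathcal P$. For all $w$ outside a hyperplane, it follows that
$$\lambda(T)=T^ke^{\theta T}\big(\lambda_0(T)+o(1)\big)$$
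for some $k$ and $\theta$, where $\lambda_0$ is a nonzero finite sum of sinusoids. By Lemma 5.4, $\lambda_0$ has mean zero. It is almost periodic, so $\lambda$ changes sign. Since $\mathcal R$ is closed, $\mathcal Y\subset\mathcal R$.

Now let $v$ be as stated. By (S1) and (S2), there is a pulse such that all $q$ coordinates of $v'=\Phi^{-T}v\in\mathcal Y$ are nonzero. Lemmas 5.5 and 5.2(ii) give $v'\in\mathcal O$, and hence $v\in\mathcal O$. ∎

Translations in $x$ and the reflection $z(x_1,x_2)\mapsto-z(x_2,x_1)$ are symmetries of (3), and they map loops to loops. The proof above uses only the invariance of $\mathcal C(0)$ under loops and scaling. Proposition 5.6 therefore also holds for all translated and reflected copies of $\mathcal Y$.

Since $\xi^q$ and $\xi^{-q}$ are linearly independent, the translates of the vectors in its conclusion are exactly the *balanced* vectors of $\mathcal V_{\xi^q}\oplus\mathcal V_{\xi^{-q}}$. These are the vectors whose two components have the same nonzero norm.

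### 5.5 Proof of Theorem 5.1

Start from Proposition 5.3. Treat the diagonal chains with $\ell=1,3,\dots$ up to $N/3$, and then continue with the vertical chains in unit steps up to $\ell=N-1$. At each step, Proposition 5.6 and Lemma 5.2(i) give $\mathcal X_{<N^2+\ell^2}\subset\mathcal R$. The hypothesis of Proposition 5.6 holds at the first step because $\xi^{q-1}=(N-1,0)$. Afterwards, it holds for the two types because
$$(N-1)^2+(\ell-1)^2<N^2+(\ell-2)^2,\qquad\ell^2+(N-1)^2<N^2+(\ell-1)^2\quad(\ell<N).$$

Next, apply the proposition to the translates of the reflected vertical chain with $\ell=N-1$. All balanced vectors of $\mathcal V_{(N,N-1)}\oplus\mathcal V_{(N,1-N)}$ then lie in $\mathcal O$. By Lemma 5.2(i), the hypothesis of Proposition 5.6 holds for every translate of the vertical chain with $\ell=N$. Using Lemma 5.2(i) once more yields
$$|w_{(N,N)}|=|w_{(N,-N)}|\ne0\quad\Longrightarrow\quad w\in\mathcal O.\tag{11}$$

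It remains to bring an arbitrary $w\ne0$ into this form by matrices $\Phi^{-T}$ of loops.

*Making both corner coefficients nonzero.* Suppose $w_\xi\neq0$ for some $\xi$ with $\xi_1\neq0$. Otherwise, exchange the roles of the two coordinates. Since $w$ is real, one may take $\xi_2\ge0$. By (S1) and (S2), a pulse with $\mu=(0,1)$ produces a nonzero coefficient at $(\xi_1,N)$. A pulse with $\mu=(1,0)$ then makes both coefficients at $(\pm N,N)$ nonzero.

*Balancing them.* Suppose now that $|w_{(N,N)}|>|w_{(N,-N)}|>0$, and use the shear with $\mu=(2,1)$ and $\alpha=1$. In the opposite case, use $\mu=(2,-1)$.

The frequency $(N,-N)$ is alone on its chain and keeps the eigenvalue $-2N^2$. On the chain through $(N,N)$, the $c_j$ are nonzero and have one sign, so the coupling is skew with the weights $1/|c_j|$. The real part of each eigenvalue is thus a weighted mean of the numbers $-|\xi^j|^2$. It exceeds $-2N^2$, because no eigenvector is supported on the corner alone.

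A loop that stays long enough at this shear therefore reverses the inequality between the two corner coefficients of $\Phi^{-T}w$. Scaling the loop by a factor in $[0,1]$ gives equality, by the intermediate value theorem. The coefficient at $(N,-N)$ stays nonzero throughout, so (11) applies. ∎

## 6. Proof of the Lower Bound

A transported family of subspaces $U(t)=\Phi(t,s)U(s)$ is called *$K$-capturing* on an interval if
$$\operatorname{dist}\big(\Phi(t,s)w,\,U(t)\big)\le Ke^{t-s}\|w\|$$
for all $w$ and all $s\le t$ in that interval. Theorem 5.1 treats one subspace at a time. The next lemma treats all of them with a single loop.

**Lemma 6.1** (one loop for all frames). *Let $N\ge N_0$ be odd. For every $K$, there is a loop along which the only $K$-capturing family is $U\equiv\mathcal X$.*

*Proof.* Call a subspace $E$ *forced at $z_0$* if the following holds. For every $\delta>0$, there is a path from $0$ to $z_0$ at whose end every $K$-capturing family satisfies $\operatorname{dist}(w,U)\le\delta\|w\|$ for all $w\in E$. The image of a forced subspace along a further path is forced at the endpoint of that path.

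The subspace $\{0\}$ is forced at $0$. Suppose $E\ne\mathcal X$ is forced at $0$. By Theorem 5.1, some path from $0$ to $z_b$ has $\Phi^T\psi\perp E$. Hence $E_1=\Phi E\subset\psi^\perp$ is forced at $z_b$. The hyperplane $\psi^\perp$ is invariant under $A_b=A(z_b)$. Choose $T_i\to\infty$ such that $e^{T_iA_b}E_1$ converges to a subspace $E_2\subset\psi^\perp$.

The generalized eigenspace of $A_b$ for $\sigma$ contains a vector $\phi\notin\psi^\perp$, because $\psi$ annihilates all other generalized eigenspaces. After a stay of length $T_i$ at $z_b$, every $K$-capturing family satisfies
$$\operatorname{dist}(\phi,U)\le Ke^{T_i}\|e^{-T_iA_b}\phi\|.$$
The right-hand side tends to zero, since $\sigma>1$.

First choose $i$ large, and then choose the preceding path so that it forces $E_1$ with sufficient accuracy. This shows that $E_2\oplus\mathbb R\phi$ is forced at $z_b$. A ramp back to $0$ gives a forced subspace of dimension $\dim E+1$.

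By induction, $\mathcal X$ is forced at $0$. Taking $\delta=1/2$ proves the lemma. ∎

*Proof of Theorem 3.2.* Every loop solves (3) with the input $u=\dot z-f(z,0)$. For $N\ge4\ell_0$, the set $f(\mathcal K,0)$ does not depend on $N$. Put
$$M=1+\max_{z\in\mathcal K}\|f(z,0)\|_* .$$
If $\epsilon_1$ is small enough in terms of $N$ and $\epsilon$, then all inputs of loops satisfy $\|u\|_*\le M$ and $\|\dot u\|_*\le\epsilon$.

For $K\in\mathbb N$, let $u_K$ be the input of the loop from Lemma 6.1. It is defined on some $[0,T_K]$ and is extended by zero to negative times. Form $u$ by concatenating these inputs so that each occurs infinitely often, separated by intervals of zero input whose lengths tend to infinity. Then $u$ is smooth and has the following property:

**(R)** For every $K$, there are $t_i\to\infty$ such that $u(t_i+\cdot)\to u_K$ locally uniformly on $(-\infty,T_K]$.

Consider any bounded input with (R), any solution and any frame, and suppose $\beta_n<1$. By (2), the family $U(t)=q_n(t)^\perp$ is $K$-capturing on $[t_0,\infty)$ for some integer $K$.

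By (4) and (R), $z(t_i)\to0$. Hence $z(t_i+\cdot)$ converges to the $K$th loop, uniformly on $[0,T_K]$. Along a subsequence, the hyperplanes $U(t_i)$ converge as well. The limit is a $K$-capturing family of hyperplanes along that loop, which contradicts Lemma 6.1. Thus $\beta_n\ge1$.

Finally, consider the continuous inputs $\tilde u$ with $\sup_t\|\tilde u(t)\|_*\le M$. For each $k$, those for which some $s\ge k$ satisfies $\max_{[0,k]}\|\tilde u(s+\cdot)-u\|<1/k$ form an open dense set. Every input in the intersection of these sets has property (R). ∎

## 7. Conclusions and Outlook

For Galerkin Navier–Stokes models with a large odd cutoff, a fixed analytic bound on the input does not guarantee that a uniformly stable subspace observer can omit a single direction. The obstruction comes from confining the gain to a subspace that is transported for all time. It is independent of the sensors and of the Riccati equation.

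The result concerns uniform stability. The input depends on the cutoff, the constants are large, and the lengths of the loops are not estimated. Oddness of $N$ is used to avoid vanishing interaction coefficients. No claim is made about even cutoffs, constant inputs, non-uniform convergence, or observers that reset their frame. A natural next question is how quickly the required order grows with the length of a finite assimilation window.

## Appendix A. Proof of Lemma 4.1

All estimates hold for sufficiently large $\ell$, uniformly in $N\ge\ell$. Suppose $\dim S\ge J$, and choose an $H$-invariant subspace $S'\subset S$ of dimension $J$.

*Step 1: the cutoff is negligible on $S'$.* The off-diagonal part of (7) has norm at most $2V$. The compression of $\operatorname{diag}(j^2)$ to $S'$ is positive semidefinite, with trace at most $J(7\ell+2V)$. Hence
$$\|H|_{S'}\|\le J(7\ell+2V)+2V\le N^2/8.$$
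Let $p_j$ be the maximum of $|\varphi_j|$ over the unit vectors of $S'$. For $N/2\le j\le N$, equation (7) gives
$$p_j\le\frac{8a}N(p_{j-1}+p_{j+1}),\qquad p_{N+1}=0 .$$
Downward induction yields $p_j\le(16a/N)p_{j-1}$. Negative indices are treated in the same way, so
$$|\varphi_{\pm N}|\le(16a/N)^{N/2}\|\varphi\|\qquad(\varphi\in S').\tag{12}$$

*Step 2: complex deformation.* Identify $\varphi$ with the polynomial $\sum\varphi_je^{\mathrm ijy}$, and put $G=(\ell^2-\partial_y^2)^{-1}$. Then
$$H\varphi=-\varphi''-2\mathrm iV\sin y\,(\varphi-G\varphi)+r_\varphi,$$
where $r_\varphi$ cancels the frequencies $\pm(N+1)$. Let
$$\gamma(s)=s+\tfrac{\mathrm i}2\cos s,\qquad\tilde\varphi=\varphi\circ\gamma .$$
Define the inner product $(\varphi,\chi)_\gamma$ as the mean of $\tilde\varphi\,\overline{\tilde\chi}$ over $[0,2\pi]$. All integrals below are normalized in this way.

The function $h=1/\gamma'$ satisfies $\operatorname{Re}h^2\ge12/25$ and $|hh'|\le1/2$. Since $\varphi''\circ\gamma=h(h\tilde\varphi')'$, integration by parts gives
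$$\operatorname{Re}(-\varphi'',\varphi)_\gamma=\operatorname{Re}\int\big(h^2|\tilde\varphi'|^2+hh'\tilde\varphi'\overline{\tilde\varphi}\big)\ge\frac14\int|\tilde\varphi'|^2-\frac12\|\varphi\|_\gamma^2.\tag{13}$$
On the deformed curve, the potential has a non-negative real part:
$$\operatorname{Re}(-2\mathrm iV\sin\gamma)=2V\cos s\,\sinh(\tfrac12\cos s)\ge V\cos^2s .$$

The other two terms are small. Applying (13) to $G\varphi$ gives $\|G\varphi\|_\gamma\le\|\varphi\|_\gamma/(\ell^2-\frac12)$, so the term containing $G$ has norm $O(1/\ell)\|\varphi\|_\gamma$. Cauchy's theorem gives $|\varphi_j|\le2e^{N/2}\|\varphi\|_\gamma$. Together with (12), this yields
$$\|r_\varphi\|_\gamma\le Ve^{(N+1)/2}\big(|\varphi_N|+|\varphi_{-N}|\big)=O\big(N^{3/2}e^N(16a/N)^{N/2}\big)\|\varphi\|_\gamma$$
on $S'$. Consequently,
$$\operatorname{Re}(H\varphi,\varphi)_\gamma\ge\mathcal E(\varphi)-\|\varphi\|_\gamma^2\quad(\varphi\in S'),\qquad\mathcal E(\varphi)=\int\Big(\tfrac14|\tilde\varphi'|^2+V\cos^2s\,|\tilde\varphi|^2\Big).\tag{14}$$

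*Step 3: counting.* Put $\Theta=14\ell$. The set where $V\cos^2s\le\Theta$ consists of two arcs, each of length at most $\pi\sqrt{\Theta/V}$. Divide them into intervals of length at most $\pi/(2\sqrt\Theta)$. This can be done with
$$d\le4\Theta/\sqrt V+2\le0.18\sqrt\ell+2<J/2$$
intervals. If $\tilde\varphi$ has mean zero on each of them, the Poincaré inequality gives $\mathcal E(\varphi)\ge\Theta\|\varphi\|_\gamma^2$.

Choose a $\gamma$-orthonormal basis of $S'$ in which $J-d$ vectors satisfy these $d$ linear conditions. By (14),
$$J(6\ell+9)\ge\operatorname{Re}\operatorname{tr}H|_{S'}\ge(J-d)\Theta-J>J(7\ell-1).$$
This is impossible for $\ell\ge10$. Hence $\dim S<J$.

*Step 4: the second assertion.* Suppose a nonzero $\varphi\in S$ vanishes for $|j|\le J$. The off-diagonal entries in (7) are nonzero, so each of the first $J$ applications of $H$ lowers the smallest $|j|$ in the support by exactly one. Then $\varphi,H\varphi,\dots,H^J\varphi$ are linearly independent elements of $S$, which contradicts $\dim S<J$. ∎
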